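# Five Controller States Stabilize Continuously Asymptotically Controllable Systems, with Application to Synergistic Hybrid Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a smooth nonlinear system on a manifold and a compact target that is forward invariant under zero input. All inputs are required to vanish at the target, and the controller state may converge to a compact set rather than to a point. We prove that a continuous dynamic state feedback stabilizes the target if and only if stabilizing open-loop inputs can be chosen continuously in the initial state. Five controller states, converging to a circle, then suffice, whatever the dimension of the plant. The result holds both locally and globally, and it assumes no rank condition, stabilizable linearization or local stabilizer. For affine systems whose drift does not increase some smooth proper function, we deduce a necessary and sufficient condition for the existence of a continuous synergistic feedback quadruple. A five-dimensional switching variable is always enough. Finally, we give a polynomial system that needs two controller states and that no continuous time-periodic feedback stabilizes to a point.

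## I. Introduction

Continuous state feedback meets two kinds of topological obstruction. Global ones come from the shape of the state space, as in attitude control [2] and navigation among obstacles [3]. Local ones come from the set of available velocities [4]. Synergistic hybrid feedback [5], [6] deals with the first kind by switching, with hysteresis, among several Lyapunov functions.

Wang and Tayebi [1] replaced the logic variable of this scheme by a vector $\theta\in\mathbb R^r$ that has its own flow. They proved that a *synergistic feedback quadruple* makes a compact set $\mathcal A_o\times\mathcal A_\theta$ globally asymptotically stable. Their theorem takes the quadruple as given. It does not say which plants have one, or how large $r$ must be.

Both questions have a local core. The synergy gap is a positive constant, so the closed loop never jumps near its attractor. There the quadruple is a continuous dynamic feedback of order $r$. One must therefore decide which nonlinear systems such a feedback can stabilize, and with how many states.

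For discontinuous feedback, and for hybrid feedback that may switch arbitrarily close to the target, the answer is asymptotic controllability [7]–[9]. A converse theorem in [6] turns a stabilizer with finitely many logic modes into a synergistic Lyapunov function.

Less is known about continuous feedback. Necessary conditions appear in [4], [10], [12], and one controller state can succeed where static feedback fails [11]. Time-varying feedback works for controllable scalar plants [13] and for bracket-generating driftless plants [14]. The closest result to ours is due to Coron [15]. It derives periodic stabilization from a continuous choice of open-loop inputs, under exact reachability in small time, a Lie algebra rank condition, and a dimension other than two or three. We know of no earlier bound on the controller order without structural hypotheses of this kind.

This paper contributes the following.

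1. For a compact target that is forward invariant under zero input, and inputs that vanish there, continuous dynamic stabilizability is equivalent to *continuous asymptotic controllability*. Five controller states suffice, with $\mathcal A_\theta$ a circle (Theorem 1).
2. For affine plants that also have a smooth proper function which is nonincreasing along the drift, we characterize the existence of a synergistic feedback quadruple. One can take $r=5$ and $n+1$ reset values, where $n$ is the dimension of the plant (Theorem 2).
3. We show that a clock whose speed depends on the state can stabilize a plant that no continuous time-periodic feedback stabilizes to a point. The same plant needs two controller states (Proposition 2).

Our feedback laws are continuous everywhere and smooth outside the attractor. We do not determine the best universal order, which lies between two and five.

The induction on dimension behind Theorem 1 is modelled on Stallings' engulfing argument [16], and general position was used for feedback design in [15]. The global part of Theorem 2 uses open-loop transfers in the manner of [8], [17].

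Section II sets up the problem, and Section III constructs the fifth-order feedback. Section IV treats hybrid feedback and navigation.

## II. Preliminaries

### A. Notations and Definitions

Let $\mathcal X$ be a connected smooth manifold without boundary, of dimension $n\ge1$, embedded as a closed subset of $\mathbb R^\ell$. The target $\mathcal A_o\subset\mathcal X$ is nonempty and compact, and $d(x)$ is the Euclidean distance from $x$ to $\mathcal A_o$. We put $\mathcal X_*=\mathcal X\setminus\mathcal A_o$, so that $d:\mathcal X_*\to(0,\infty)$ is proper. The space $\hat{\mathcal X}$ is $\mathcal X$ with $\mathcal A_o$ collapsed to a point $*$.

Powers of a class-$\mathcal K_\infty$ function denote iterates. We write $\dim B\le k$ if $B$ lies in the image of a smooth map from a second countable $k$-manifold. For $k<0$ this means $B=\emptyset$.

Stability and basins of attraction refer to all maximal solutions. We use the following converse theorem [18], [19, Ch. 7].

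**Fact 1.** *Let a compact set $\mathcal A$ be asymptotically stable for $\dot z\in\mathbf F(z)$ on a manifold, where $\mathbf F$ is upper semicontinuous with nonempty compact convex values in the tangent spaces. Then the basin $\mathcal B$ is open. There is a smooth proper $W:\mathcal B\to\mathbb R_{\ge0}$, vanishing exactly on $\mathcal A$, such that $\langle\nabla W(z),v\rangle\le-W(z)$ for all $v\in\mathbf F(z)$.*

### B. Synergistic Hybrid Framework

We study a plant and a controller of the form
$$\dot x=F(x,u),\qquad x\in\mathcal X,\ u\in\mathbb R^m,\tag{1}$$
$$u=\kappa(x,\theta),\qquad\dot\theta=\varpi(x,\theta),\qquad\theta\in\mathbb R^r,\tag{2}$$
where $F$ is smooth. The plant is *affine* if $F(x,u)=f(x)+g(x)u$.

**Assumption 1.** The set $\mathcal A_o$ is forward invariant for $\dot x=F(x,0)$.

Let $\mathcal A=\mathcal A_o\times\mathcal A_\theta$, where $\mathcal A_\theta\subset\mathbb R^r$ is nonempty and compact. We call $(\kappa,\varpi)$ *admissible* if it is continuous, it is smooth outside $\mathcal A$, and $\kappa=0$ on $\mathcal A$. The following is [1, Definition 2], stated for admissible feedback.

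**Definition 1.** Let $V\ge0$ be smooth and $(\kappa,\varpi)$ admissible on $\mathcal X\times\mathbb R^r$, and let $\Theta\subset\mathbb R^r$ be finite and nonempty. Put
$$\mu(x,\theta)=V(x,\theta)-\min_{\bar\theta\in\Theta}V(x,\bar\theta).$$
Then $(V,\kappa,\varpi,\Theta)$ is a *synergistic feedback quadruple* relative to $\mathcal A$, with gap exceeding $\delta>0$, if:

- C1) $V$ is proper;
- C2) $V$ vanishes exactly on $\mathcal A$;
- C3) $\dot V\le0$ along (1)–(2), everywhere;
- C4) $\inf_{\Psi_V\setminus\mathcal A}\mu>\delta$, where $\Psi_V$ is the largest weakly invariant subset of $\{\dot V=0\}$.

The associated hybrid system flows when $\mu\le\delta$. When $\mu\ge\delta$, it resets $\theta$ to a minimizer of $V(x,\cdot)$ on $\Theta$. For affine plants, $\mathcal A$ is globally asymptotically stable for this system by [1, Theorem 1], whose proof needs only continuity of the feedback.

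### C. Problem Statement and Motivation

**Definition 2.** A *stabilizer of order $r$* is an admissible feedback (2), defined on an open neighborhood of some $\mathcal A=\mathcal A_o\times\mathcal A_\theta$, that makes $\mathcal A$ asymptotically stable. It is *global* if the basin contains $\mathcal X\times\mathcal A_\theta$.

**Definition 3.** System (1) is *continuously asymptotically controllable* (CAC) if there are $\varrho\in(0,\infty]$, $\beta\in\mathcal{KL}$ and a continuous map $\nu:\mathcal X\times\mathbb R_{\ge0}\to\mathbb R^m$ such that:

- $\|\nu(p,t)\|\le\beta(d(p),0)$ for all $p$ and $t$;
- if $d(p)<2\varrho$, the solution from $p$ with input $\nu(p,\cdot)$ is complete and satisfies $d(x(t))\le\beta(d(p),t)$.

It is *globally CAC* if $\varrho=\infty$.

Our goal is to turn such a family of inputs into a stabilizer of low order. The obvious controller samples the state and stores it while it plays the corresponding input. That takes $n$ registers.

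We store a three-dimensional label instead. The label, the clock and the current state determine the sample, except on a set of codimension two. Near that set we cut the input short. Doing so continuously spreads the set along trajectories, which adds one dimension. Each round therefore lowers the dimension of the set of persistent failures by one.

## III. Continuous Feedback of Order Five

Throughout the construction, Assumption 1 holds and (1) is CAC.

### A. Open-Loop Inputs with Three-Dimensional Labels

The controller will have a clock $\varphi$, which slows to a stop at the target. We first choose its speed so that waiting with $u=0$ is harmless.

Compare the unforced solutions from $x$ and from a nearest point of $\mathcal A_o$. This gives a smooth function $c\ge1$ on $\mathcal X$ such that $\dot d\le c(x)d$ when $u=0$. Choose $a$ smooth on $\mathcal X_*$ and zero on $\mathcal A_o$, with
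$$c(x)\le a(x)\sqrt{1+\ln^2d(x)}\le2c(x)\qquad\text{on }\mathcal X_*.$$
Then $a$ is continuous on $\mathcal X$. Whenever $u=0$ and $\dot\varphi\ge a(x)$, the quantity $\operatorname{arsinh}(\ln d(x))-\varphi$ is nonincreasing. Hence, as long as $\varphi$ has advanced by at most one,
$$d(x(t))\le\chi(d(x(0))),\qquad\chi(s):=\exp\sinh(1+\operatorname{arsinh}\ln s).\tag{3}$$
With $\chi(0)=0$, we have $\chi\in\mathcal K_\infty$ and $\chi(s)\ge s$.

Let $\Phi_\tau$, $\tau\ge0$, be the flow of $F(x,0)/a(x)$ on $\mathcal X_*$. A solution can cease to exist only by $d\to0$, and we then continue it as $*$. By (3), $\Phi$ is a continuous semiflow on $\hat{\mathcal X}$. It is smooth wherever its value is not $*$.

Define the class-$\mathcal K_\infty$ functions
$$\alpha(s)=\beta(s,0)+s,\qquad\Lambda=\chi^2\circ\alpha,\qquad\gamma(s)=\Lambda^{-n}\big(\tfrac12\Lambda^{-n}(s)\big).\tag{4}$$

**Lemma 1.** *There are smooth maps $T:\mathcal X_*\to(0,\infty)$ and $U:\mathcal X_*\times\mathbb R\to\mathbb R^m$, with $T(q)>1/d(q)$ when $d(q)\le\varrho$, and an open neighborhood $\mathcal U$ of the diagonal in $\mathcal X_*\times\mathcal X_*$, with the following properties. For $(p,q)\in\mathcal U$, one has $d(q)<2d(p)$, and the solution $Y(s;p,q)$ of*
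$$dx/ds=T(q)F(x,U(q,s)),\qquad x(0)=p,$$
*exists on $[0,1]$. Moreover,*
$$d(Y(s;p,q))<\alpha(d(p)),\qquad\|U(q,s)\|<\alpha(d(p))\qquad(0\le s\le1),\tag{5}$$
$$\chi(d(Y(1;p,q)))<\gamma(d(p))\qquad\text{if }d(p)\le\varrho.\tag{6}$$

*Proof.* See Appendix A.

We now assign an input index $q$ and a label $\lambda\in\mathbb R^3$ to each sample $p$. Let $\Pi$ be the projection of a tubular neighborhood of $\mathcal X$ onto $\mathcal X$. Let $\rho$ be smooth on $\mathcal X_*$ with $d<\rho<2d$, and put $\hat p=(p,1)\in\mathbb R^{\ell+1}$. For $P=(P',P'')$ in the open unit ball of $\mathbb R^{\ell\times(\ell+1)}\times\mathbb R^{3\times(\ell+1)}$, define
$$q_P(p)=\Pi\big(p+\varepsilon(p)P'\hat p\big),\qquad\lambda_P(p)=(\rho(p),0,0)+\varepsilon(p)P''\hat p.$$
The smooth function $\varepsilon>0$ is chosen so small that, for all such $P$,
$$(p,q_P(p))\in\mathcal U,\qquad d(p)<\|\lambda_P(p)\|<2d(p).\tag{7}$$

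While the input is being played, the controller sees
$$\Gamma_P(s,p)=\big(s,\ Y(s;p,q_P(p)),\ \lambda_P(p)\big),\qquad(s,p)\in[0,1]\times\mathcal X_*.$$
Let $\Sigma_P$ be the set of $p\in\mathcal X_*$ such that, for some $s\in[0,1]$, either $\Gamma_P$ is not an immersion at $(s,p)$, or $\Gamma_P(s,p)=\Gamma_P(s,p')$ for some $p'\ne p$.

**Lemma 2.** *The set $\Sigma_P$ is closed in $\mathcal X_*$. If $B\subset\mathcal X_*$ and $\dim B\le k$, then $\dim(B\cap\Sigma_P)\le k-2$ for almost every $P$.*

*Proof.* See Appendix B.

### B. Contraction in $n$ Rounds

We use $n$ matrices $P_1,\dots,P_n$ cyclically, and we abbreviate the index $P_j$ to $j$. Round $j$ plays a fraction $\tau\in[0,1]$ of the input and then waits for $2-\tau$ clock units. It sends a sample $p$ to
$$N_j(p,\tau)=\Phi_{2-\tau}\big(Y(\tau;p,q_j(p))\big)\in\hat{\mathcal X}.$$
By (3), (5) and (6),
$$d(N_j(p,\tau))\le\Lambda(d(p)),\qquad d(N_j(p,1))<\gamma(d(p))\ \text{ if }d(p)\le\varrho.\tag{8}$$

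**Proposition 1.** *There are matrices $P_1,\dots,P_n$ and smooth functions $\tau_j:\mathcal X_*\to[0,1]$, with $\tau_j=0$ near $\Sigma_j$, such that the maps $S_j(p)=N_j(p,\tau_j(p))$, $S_j(*)=*$, satisfy*
$$d(S_n\circ\dots\circ S_1(p))\le\tfrac12d(p)\qquad\text{whenever }\Lambda^n(d(p))\le\varrho.$$

*Proof.* See Appendix C.

Fix these choices. The next lemma recovers the input and the clock speed from what the controller sees.

**Lemma 3.** *There are continuous maps $(k_j,\omega_j):[0,1]\times\mathcal X\times\mathbb R^3\to\mathbb R^m\times\mathbb R_{\ge0}$ such that:*

- *D1) if $p\in\operatorname{supp}\tau_j$, they are smooth near $\Gamma_j(s,p)$, and their value at that point is $\big(U(q_j(p),s),\,1/T(q_j(p))\big)$;*
- *D2) $\omega_j(s,x,\lambda)>0$ unless $x\in\mathcal A_o$ and $\lambda=0$;*
- *D3) $(k_j,\omega_j)=(0,\ a(x)+\|\lambda\|)$ wherever $d(x)\ge\alpha(\|\lambda\|)$.*

*Proof.* See Appendix D.

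### C. Feedback Design

The controller state consists of the clock $\varphi\in\mathbb R/2n\mathbb Z$ and a register $\xi=(\lambda,w)\in\mathbb R^3\times\mathbb R$. The map
$$\theta=\big(e^w\cos(\pi\varphi/n),\ e^w\sin(\pi\varphi/n),\ \lambda\big)\tag{9}$$
identifies this space with $(\mathbb R^2\setminus\{0\})\times\mathbb R^3\subset\mathbb R^5$. We take $\mathcal A_\theta=\{\xi=0\}$, which is a circle.

For a sample $p$, round $j$ stores
$$\xi_j(p)=\big(\lambda_j(p),\ \tau_j(p)\|\lambda_j(p)\|\big),\qquad\xi_j(*)=0.$$
This map is continuous on $\hat{\mathcal X}$, and $\|\xi_j(p)\|\le3d(p)$.

Put $h(e)=4(\|e\|^{-1/2}+\|e\|^{1/2})e$, with $h(0)=0$. In terms of $s=\varphi-(2j-1)$, round $j$ has three modes.

| Mode | Domain | $u$ | $\dot\varphi$ | $\dot\xi$ |
|---|---|---|---|---|
| Load | $-1\le s\le0$ | $0$ | $a(x)$ | $(1+a(x))\,h\big(\xi_j(\Phi_{-s}(x))-\xi\big)$ |
| Run | $0\le s\le1$ and $s\Vert\lambda\Vert\le w\le2\Vert\lambda\Vert$ | $k_j(s,x,\lambda)$ | $\omega_j(s,x,\lambda)$ | $0$ |
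| Coast | $0\le s\le1$, and $w\le s\Vert\lambda\Vert$ or $w\ge2\Vert\lambda\Vert$ | $0$ | $a(x)$ | $-\xi$ |

The domains are closed and cover the state space. Each mode is continuous on its domain and vanishes on $\mathcal A$.

For $z=(x,\theta)$, let $K(z)$ be the convex hull of the values $(u,\dot\theta)$ of the modes active at $z$. The inclusion
$$\dot z\in\operatorname{co}\{(F(x,u),v):(u,v)\in K(z)\}\tag{10}$$
has the regularity required in Fact 1. The next lemma removes the discontinuities between modes.

**Lemma 4.** *Let $K$ be upper semicontinuous on an open subset of $\mathcal X\times\mathbb R^r$, with nonempty compact convex values, and single-valued on a compact set $\mathcal A$. Suppose that $\mathcal A$ is asymptotically stable for (10), with basin $\mathcal B$ and with $W$ as in Fact 1. Then there is a continuous feedback on $\mathcal B$, smooth outside $\mathcal A$ and equal to $K$ on $\mathcal A$, for which $\dot W<0$ on $\mathcal B\setminus\mathcal A$.*

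*Proof.* See Appendix E.

**Theorem 1.** *Under Assumption 1, the following are equivalent:*

1. *System (1) is CAC.*
2. *System (1) has a stabilizer of some order.*
3. *System (1) has a stabilizer of order five for which $\mathcal A_\theta$ is a circle.*

*The same equivalence holds between global CAC and global stabilizers.*

*Proof.* Clearly 3) implies 2).

Assume 2) and fix $\theta_0\in\mathcal A_\theta$. Let $\nu(p,\cdot)$ be the closed-loop input generated from $(p,\theta_0)$. Solutions are unique and depend continuously on $p$ until they reach $\mathcal A$, after which the input is zero. If a solution reaches $\mathcal A$, nearby solutions come close to $\mathcal A$ and stay close. Hence $\nu$ is well defined and continuous. Fact 1 and the condition $\kappa=0$ on $\mathcal A$ give the bounds in Definition 3. In the local case, we cut $\nu$ off outside a neighborhood of $\mathcal A_o$. This proves 1).

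Assume 1). By Lemma 4, it suffices to show that $\mathcal A$ is asymptotically stable for (10), and that all solutions converge if $\varrho=\infty$. Write $|z|=\max\{d(x),\|\xi\|\}$. Along a solution, lift $\varphi$ to a nondecreasing real function.

*Step 1: a stopped clock.* A mode has $\dot\varphi=0$ only if $x\in\mathcal A_o$. For Run, this also forces $\xi=0$. Inspection of the table then shows that, on any nontrivial time interval where $\varphi$ is constant,
$$x\in\mathcal A_o,\qquad\tfrac{d}{dt}\|\xi\|\le-\|\xi\|.\tag{11}$$

*Step 2: growth during one clock unit.* We claim that, while $\varphi$ stays between two consecutive integers,
$$|z(t)|\le\Lambda_1(|z(t_0)|),\qquad\Lambda_1:=7\chi\circ\alpha.\tag{12}$$
By (11), we need only consider times at which $\varphi$ is strictly between them. Let $b=|z(t_0)|$.

For $-1<s<0$, only Load is active. Thus $d(x)\le\chi(b)$, and $\Phi_{-s}(x)$ is constant. Consequently $\xi^*=\xi_j(\Phi_{-s}(x))$ is constant, with $\|\xi^*\|\le3\chi(b)$. While $\xi\ne\xi^*$,
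$$\tfrac{d}{dt}\arctan\|\xi^*-\xi\|^{1/2}=-2(1+a(x))\le-2\dot\varphi.\tag{13}$$
It follows that $\|\xi\|\le b+2\|\xi^*\|\le7\chi(b)$.

For $0<s<1$, the norm $\|\xi\|$ does not increase. Whenever $d(x)\ge\alpha(b)$, property D3 gives $u=0$ and $\dot\varphi\ge a(x)$. So $d(x)\le\chi(\alpha(b))$ by (3). This proves (12).

*Step 3: the samples.* Suppose that a solution crosses the entire Load interval of round $j$ and reaches $s=0$ with $x=p$. Since $\pi/2<2$, (13) gives $\xi=\xi_j(p)$ at that time. If $p\in\mathcal A_o$, the solution is in $\mathcal A$, and it stays there by (12).

Otherwise the clock moves on at once. For $0<s<1$, the vector $\dot\xi$ is a multiple of $\xi$. The ratio $w/\|\lambda\|$ therefore keeps the value $\tau=\tau_j(p)$.

For $0<s<\tau$, only Run is active. By D1 and uniqueness for smooth equations, $x=Y(s;p,q_j(p))$. For $\tau<s<1$, only Coast is active, and the next Load interval follows. If that interval is completed, it thus ends at $N_j(p,\tau)=S_j(p)$ in $\hat{\mathcal X}$. Pauses of the clock do not affect this conclusion, by (11).

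*Step 4: stability and convergence.* Let $p_0,p_1,\dots$ be the successive samples, starting with the first fully crossed Load interval of round 1. Until $p_0$ is taken, (12) gives $|z|\le\Lambda_1^{2n+1}(|z(0)|)$.

Thus $\Lambda^n(d(p_0))\le\varrho$ if $|z(0)|$ is small, and always if $\varrho=\infty$. Proposition 1 and (8) then give
$$d(p_k)\le\Lambda^n\big(2^{-\lfloor k/n\rfloor}d(p_0)\big).$$
From sample $k$ until the next one, or forever if there is no next one, we have $|z|\le\Lambda_1^2(3d(p_k))$. These bounds prove stability and completeness. They also prove convergence when there are infinitely many samples.

If there are finitely many samples, $\varphi$ has a finite limit. Every $\omega$-limit point then lies on a bounded solution, defined on all of $\mathbb R$, along which $\varphi$ is constant. By (11) and boundedness in backward time, that solution has $x\in\mathcal A_o$ and $\xi=0$. So the original solution converges to $\mathcal A$ in this case too. ∎

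**Remark 1.** Definition 3 does not refer to the way the inputs are produced. They may come from a time-varying, delayed or infinite-dimensional controller. If they satisfy that definition, a fifth-order autonomous controller also stabilizes the plant.

**Remark 2.** By Lemma 4, smoothness outside $\mathcal A$ is no restriction in Definition 2. The condition $\kappa=0$ on $\mathcal A$ is a restriction in general. It is automatic for an affine plant with $\mathcal A_o=\{x_0\}$ and $g(x_0)$ injective.

## IV. Extension to Synergistic Hybrid Feedback and Safe Navigation

### A. Existence of Synergistic Feedback Quadruples

We now take (1) to be affine.

**Assumption 2.** There is a smooth proper $V_o:\mathcal X\to\mathbb R_{\ge0}$ with $\langle\nabla V_o,f\rangle\le0$.

This holds if $\mathcal X$ is compact or $f=0$. The problem in [1, Section II-C] starts from a smooth nominal feedback with a nonincreasing Lyapunov function. If that function is proper, absorbing the nominal feedback into $f$ gives both Assumptions 1 and 2.

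**Theorem 2.** *For an affine plant satisfying Assumptions 1 and 2, the following are equivalent:*

1. *There is a synergistic feedback quadruple, in the sense of Definition 1, for some $r$, $\mathcal A_\theta$ and $\delta$.*
2. *The plant is CAC, and every state can be steered into every neighborhood of $\mathcal A_o$ by a piecewise continuous input.*
3. *For every $\delta>0$, there is such a quadruple with gap exceeding $\delta$, with $r=5$, with $\mathcal A_\theta$ a circle, and with $n+1$ points in $\Theta$.*

*Proof.* Clearly 3) implies 1).

Assume 1). Hybrid solutions converge to $\mathcal A$ and have finitely many jumps, since each jump lowers $V$ by at least $\delta$. This gives the steering property. The set $\{V<\delta\}$ is forward invariant for (1)–(2). It misses $\Psi_V\setminus\mathcal A$, because $\mu\le V$. By the invariance principle, $(\kappa,\varpi)$ is a stabilizer, and Theorem 1 gives 2).

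We now assume 2) and construct the quadruple in 3).

*Step 1: extension of the local stabilizer.* Let $Z_{\rm loc}$ be the closed-loop field from Theorem 1, and let $W$ be the Lyapunov function of (10).

Consider the ray $\mathcal R=\{\varphi=3/2,\ \lambda=0,\ w>0\}$. On $\mathcal A_o\times\mathcal R$ only Coast is active, so this set is forward invariant for (10) and lies in its basin. After a rigid motion of $\mathbb R^5$, the ray is the positive $\theta_1$-axis. Coast moves along it by $\dot\theta_1=-(1+\theta_1)\ln(1+\theta_1)$.

Choose $L$ with $\{W\le2\}\subset\{\|\theta\|<L-2\}$. Let $Z_0$ be the field
$$\dot x=f(x),\qquad\dot\theta_1=-b(\theta_1),\qquad\dot\theta_2=\dots=\dot\theta_5=0.$$
Here $b$ is smooth and has the sign of $\theta_1$. It equals $(1+\theta_1)\ln(1+\theta_1)$ on $[0,L-2]$ and equals $1$ on $[L-1,\infty)$.

Put $Z_1=\psi Z_{\rm loc}+(1-\psi)Z_0$, where the smooth cutoff $\psi$ equals $1$ on $\{W\le1\}$ and is supported in $\{W<1+\epsilon\}$. Since the plant is affine, $Z_1$ comes from an admissible feedback.

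Both $Z_0$ and $Z_{\rm loc}$ decrease $W$ at a uniform rate near the compact set $(\mathcal A_o\times\mathcal R)\cap\{1\le W\le2\}$. For small $\epsilon$, every $Z_1$-solution from $\mathcal A_o\times\{Le_1\}$ therefore crosses the cutoff layer and enters $\{W\le1\}$. The basin of $Z_1$ is open, so it contains
$$O\times\{\|\theta-Le_1\|<2\epsilon_0\}\tag{14}$$
for some open $O\supset\mathcal A_o$ and some $\epsilon_0>0$.

*Step 2: reset values.* The drift flow $e^{tf}$ is forward complete by Assumption 2. By the steering property and approximation of inputs, there are relatively compact open sets $X_1,X_2,\dots$ covering $\mathcal X$, times $T_i\ge1$, and smooth inputs $u_i$ with compact support in $(0,T_i)$, such that $u_i$ steers $\overline{X_i}$ into $(e^f)^{-1}(O)$.

By Ostrand's theorem [21], this cover has a closed refinement made of $n+1$ locally finite families, each with pairwise disjoint members. Let $y_j=j\epsilon_0/(n+1)$ for $j=0,\dots,n$. Choose a smooth $\iota:\mathbb R\times\mathcal X\to\mathbb R$ such that, on each member of family $j$, the function $\iota(y_j,\cdot)$ equals the index of an $X_i$ containing that member.

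Let $\varsigma\ge0$ be a smooth function supported in $(0,1)$ with integral one. We modify $Z_1$ on three slabs, which solutions cross in the following order.

- On $L+2<\theta_1<L+3$, set $\dot\theta_2=\varsigma(\theta_1-L-2)\,\iota\big(\theta_3,e^{(\theta_1-L-2)f}(x)\big)$.
- On $L+1<\theta_1<L+2$, slow down $\theta_1$ so that the passage takes time $T_i$ when $\theta_2=i$, and apply $u_i$ during that passage. Use a bump function of $\theta_2$ to confine these changes to $|\theta_2-i|<1/2$. Multiply the input by a compactly supported function of $x$ that equals $1$ on all the trajectories from $\overline{X_i}$.
- On $L<\theta_1<L+1$, set $\dot\theta_2=-\varsigma(\theta_1-L)\,\theta_2^3/\epsilon_0^2$.

The resulting field $Z$ comes from an admissible feedback and is forward complete. Let $\mathcal B'$ be its basin, and put
$$\Theta=\{(L+3,0,y_j,0,0):0\le j\le n\}.$$

Given $x$, choose $j$ such that $e^f(x)$ belongs to a member of family $j$, and start from the $j$-th point of $\Theta$. The first slab brings $\theta_2$ to an index $i$ with $e^f(x)\in X_i$. The second slab applies $u_i$. The third ends with $x\in O$ and $|\theta_2|<\epsilon_0$. The state is then in (14), and it never returns to the slabs. Hence
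$$\text{for every }x\in\mathcal X\text{ there is }\bar\theta\in\Theta\text{ with }(x,\bar\theta)\in\mathcal B'.\tag{15}$$

*Step 3: a proper nonincreasing function.* Let $W_0=\zeta(V_o+\|\theta\|^2)$, where $\zeta\ge0$ is smooth, nondecreasing and unbounded, and $W_0=0$ near $\{W\le2\}$. The derivative $ZW_0$ is nonpositive outside the slabs.

Choose a smooth $G\ge\max\{0,ZW_0\}$ supported in $\{L-1<\theta_1<L+4\}$, and define
$$V_1(z_0)=W_0(z_0)+\int_0^\infty G(z(t))\,dt,$$
where $z(\cdot)$ is a $Z$-solution from $z_0$. Solutions leave the support of $G$ for good after a locally bounded time, and the flow is smooth until then. So $V_1$ is smooth and proper, it vanishes on $\mathcal A$, and $ZV_1=ZW_0-G\le0$.

*Step 4: the gap.* By (15), there are compact sets $Q_0\subset Q_1\subset\dots$ in $\mathcal B'$, each containing $\mathcal A$, with the following property: if $V_1(x,\theta)\le k+1$, then $(x,\bar\theta)\in Q_k$ for some $\bar\theta\in\Theta$.

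Apply Fact 1 to $Z$ and compose the resulting function with nondecreasing cutoffs. This gives smooth functions $H,H_0,H_1,\dots$ on $\mathcal X\times\mathbb R^5$ that take values in $[0,1]$, do not increase along $Z$, and equal $1$ outside $\mathcal B'$. We arrange that $H$ vanishes exactly on $\mathcal A$ and that $H_k$ vanishes on $Q_k$.

Let $\eta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. Define
$$V=V_1+H+\sum_{k\ge0}c_k\,\eta(V_1-k)\,H_k,\qquad c_k=\max_{Q_k}V_1+\delta+2.$$
The sum is locally finite, and C1)–C3) hold.

Along solutions in $\mathcal B'$ we have $V\to0$, so $\Psi_V\setminus\mathcal A$ is disjoint from $\mathcal B'$. Let $(x,\theta)\notin\mathcal B'$ with $k\le V_1(x,\theta)<k+1$, and take $(x,\bar\theta)\in Q_k$. Then
$$V(x,\theta)\ge\sum_{i\le k}c_i,\qquad V(x,\bar\theta)\le\max_{Q_k}V_1+1+\sum_{i<k}c_i.$$
Thus $\mu(x,\theta)\ge\delta+1$, which proves C4). ∎

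### B. Safe Navigation

Let $\mathcal X$ be any connected open free space in a configuration manifold. Let the robot obey $\dot x=g(x)u$, where the columns of $g$ are bracket generating, and let $\mathcal A_o$ be a destination point.

Assumptions 1 and 2 hold because $f=0$. The plant is CAC by [14], applied in a chart, and Chow's theorem gives the steering property. Theorem 2 therefore provides a quadruple with $r=5$, regardless of the number and shapes of the obstacles. Every solution stays in a compact subset of the free space, because $V$ is proper and does not increase.

### C. Example

The clock in Section III stops at the target. In general it cannot be replaced by periodic dependence on time. Consider, with $\mathcal A_o=\{0\}\subset\mathbb R^3$,
$$\dot x_1=\|x\|^6u_1,\qquad\dot x_2=\|x\|^6u_2,\qquad\dot x_3=\|x\|^6\big(x_1u_2-x_2u_1+\|x\|^4\big).\tag{16}$$

**Proposition 2.** *System (16) has a smooth stabilizer of order two and no stabilizer of lower order. Moreover, no continuous time-periodic feedback $u=\kappa(t,x,\theta)$, $\dot\theta=\varpi(t,x,\theta)$, of any period and any order, makes $\{0\}\times\mathcal A_\theta$ uniformly asymptotically stable with $\mathcal A_\theta$ nonempty, compact and convex.*

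*Proof.* See Appendix F.

## V. Conclusion

For compact targets that are forward invariant under zero input, and inputs that vanish there, continuous dynamic stabilizability is an open-loop property and never requires more than five controller states. For affine plants whose drift does not increase a smooth proper function, this identifies the plants that admit a synergistic feedback quadruple. Switching variables of dimension above five add no further plants.

The construction proves existence and gives no useful bounds on gains or transients. Two questions remain: whether two controller states always suffice, and whether smoothness on the attractor can be preserved when the order is reduced.

## Appendix

### A. Proof of Lemma 1

Call $T>0$ *acceptable* for $q\in\mathcal X_*$ if both of the following hold:

- the solution from $q$ with input $\nu(q,\cdot)$ exists on $[0,T]$ and satisfies $d(x)<\alpha(d(q))$;
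- if $d(q)\le\varrho$, then $T>1/d(q)$ and $\chi(\beta(d(q),T))<\gamma(d(q))$.

The acceptable values form a nonempty interval. It contains all large $T$ if $d(q)\le\varrho$, and all small $T$ otherwise. A value acceptable for $q$ remains acceptable near $q$. A partition of unity therefore gives a smooth acceptable function $T(q)$.

With $U(q,s)=\nu(q,sT(q))$, the strict inequalities (5) and (6) hold for $p=q$. By continuous dependence, they persist when $U$ is replaced by a smooth approximation within a sufficiently small positive continuous tolerance depending on $q$. They then hold on an open neighborhood of the diagonal, which we shrink so that $d(q)<2d(p)$. ∎

### B. Proof of Lemma 2

*Closedness.* Let $p_i\in\Sigma_P$ converge to $p\in\mathcal X_*$, with associated times $s_i\to s$. Failure to be an immersion is a closed condition. We may thus assume that $\Gamma_P(s_i,p_i)=\Gamma_P(s_i,p_i')$ with $p_i'\ne p_i$.

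By (7), a subsequence of $p_i'$ converges to some $p'\in\mathcal X_*$. If $p'\ne p$, then $p\in\Sigma_P$. If $p'=p$, then $\Gamma_P$ is not locally injective at $(s,p)$, so it is not an immersion there. Again $p\in\Sigma_P$.

*Dimension.* We use the parametric transversality theorem [20]: if a smooth family of maps is transverse to a submanifold, then so is almost every member of the family. All the maps below extend smoothly to $s$ slightly outside $[0,1]$.

For fixed $(s,q)$, the derivative $\partial_pY(s;p,q)$ is invertible, because it is the derivative of a flow. Write $\Gamma_P=(s,\Gamma_P')$. Let $B$ lie in the image of a smooth map $y\mapsto p(y)\in\mathcal X_*$ from a $k$-manifold.

First consider, on the set where $p'\ne p=p(y)$, the map
$$(s,y,p',P)\mapsto\big(\Gamma_P'(s,p),\ \Gamma_P'(s,p')\big)\in(\mathcal X\times\mathbb R^3)^2.$$
The vectors $\hat p$ and $\hat p'$ are linearly independent. By varying $P$, we can therefore change $(q_P(p'),\lambda_P(p'))$ in any direction while fixing $(q_P(p),\lambda_P(p))$.

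In particular, we can vary $p'$ and its label freely while keeping its index $q$ fixed. Since $\partial_pY$ is invertible, the map is transverse to the diagonal, which has codimension $n+3$. For almost every $P$, the coincidences form a manifold of dimension
$$1+k+n-(n+3)=k-2.$$

Next consider, for nonzero $v\in T_{p(y)}\mathcal X$, the map
$$(s,y,v,P)\mapsto\partial_p\Gamma_P'(s,p)\,v=\big(\partial_pY\,v+\partial_qY\,Dq_P\,v,\ \ D\lambda_P\,v\big).$$
The vectors $\hat p$ and $(v,0)$ are linearly independent. Variations of $P$ that annihilate $\hat p$ fix $(q_P(p),\lambda_P(p))$ and change $(Dq_P\,v,D\lambda_P\,v)$ arbitrarily.

We can thus vary $v$ and $D\lambda_P\,v$ freely while keeping $Dq_P\,v$ fixed. The map is therefore transverse to the zero section of $T(\mathcal X\times\mathbb R^3)$. For almost every $P$, its zeros again form a manifold of dimension $k-2$.

The images of these two manifolds under $p(y)$ cover $B\cap\Sigma_P$. ∎

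### C. Proof of Proposition 1

Closures and closedness refer to $\mathcal X_*$. Once $P_j$ is chosen, define the relation
$$R_j=\big\{(p,p^+):\ p\in\mathcal X_*,\ \ p^+\in N_j(p,[0,1]),\ \ d(p^+)\ge\gamma(d(p))\big\}.$$
It records the outcomes of round $j$ that make too little progress. It is closed, and $\gamma(d(p))\le d(p^+)\le\Lambda(d(p))$ on it. Both of its projections to $\mathcal X_*$ are therefore proper. Hence $R_j$ and $R_j^{-1}$ take closed sets to closed sets.

*Choice of the matrices.* Start with $B_0=\mathcal X_*$. Suppose that $B_{j-1}$ is closed and $\dim B_{j-1}\le n-j+1$. By Lemma 2, choose $P_j$ with
$$\dim(B_{j-1}\cap\Sigma_j)\le n-j-1,$$
and put $B_j=R_j(B_{j-1}\cap\Sigma_j)$. This set is closed. The map $N_j$ is smooth wherever its value is not $*$, and it has one additional parameter $\tau$. So $\dim B_j\le n-j$. At the last step, $B_{n-1}\cap\Sigma_n=\emptyset$, and thus $B_n=\emptyset$.

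*Choice of the fractions.* We construct closed sets $D_j$ disjoint from $B_j$ by backward induction, starting with $D_n=\mathcal X_*$. Given $D_j$, the closed set
$$C_j=B_{j-1}\cap R_j^{-1}(D_j)$$
misses $\Sigma_j$. Indeed, a common point would have an $R_j$-image in $B_j\cap D_j$.

Choose a smooth $\tau_j:\mathcal X_*\to[0,1]$ equal to $0$ near $\Sigma_j$ and to $1$ near $C_j$. Put
$$D_{j-1}=R_j^{-1}(D_j)\cap\overline{\{\tau_j<1\}}.$$
This set is closed and misses $B_{j-1}$. Since $B_0=\mathcal X_*$, we end with $D_0=\emptyset$.

*Contraction.* Let $p_0\in\mathcal X_*$ with $\Lambda^n(d(p_0))\le\varrho$, and let $p_j=S_j(p_{j-1})$. By (8), $d(p_j)\le\varrho$ for $0\le j\le n$.

Suppose that $d(p_j)\ge\gamma(d(p_{j-1}))$ for every $j$. Then $(p_{j-1},p_j)\in R_j$, and (8) forces $\tau_j(p_{j-1})<1$. Starting from $p_n\in D_n$, backward induction gives $p_0\in D_0$, which is impossible.

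So $d(p_j)<\gamma(d(p_{j-1}))$ for some $j$. By (8) and (4),
$$d(p_n)\le\Lambda^n\circ\gamma\circ\Lambda^n(d(p_0))=\tfrac12d(p_0).\qquad∎$$

### D. Proof of Lemma 3

By (7), $\Gamma_j$ is a proper map into $[0,1]\times\mathcal X\times(\mathbb R^3\setminus\{0\})$. Hence $E=\Gamma_j([0,1]\times\operatorname{supp}\tau_j)$ is closed in that space.

The support of $\tau_j$ misses $\Sigma_j$. Every point of $E$ therefore has exactly one preimage, and $\Gamma_j$ is an immersion there. By properness, the image of $\Gamma_j$ is an embedded submanifold near that point, possibly with boundary. The values prescribed in D1 thus extend locally to smooth maps. A partition of unity gives a smooth extension $(\tilde k,\tilde\omega)$ on a neighborhood of $E$.

By (5), (7) and Lemma 1, we can shrink this neighborhood so that on it
$$d(x)<\alpha(\|\lambda\|),\qquad\|\tilde k\|<\alpha(\|\lambda\|),\qquad\tilde\omega>0,$$
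and so that $\tilde\omega<2\|\lambda\|$ whenever $2\|\lambda\|\le\varrho$.

Take a smooth cutoff $\psi$ supported in this neighborhood and equal to $1$ near $E$. With $\psi=0$ for $\lambda=0$, define
$$(k_j,\omega_j)=\psi\,(\tilde k,\tilde\omega)+(1-\psi)\,(0,\ a(x)+\|\lambda\|).$$
Properties D1–D3 hold, and only continuity at $\lambda=0$ remains to be checked. If $x\notin\mathcal A_o$, then $\psi$ vanishes nearby. If $x\in\mathcal A_o$, both terms tend to zero by the bounds above. ∎

### E. Proof of Lemma 4

We follow Cellina's approximate selection argument [22]. For each $z\in\mathcal B\setminus\mathcal A$, there are an open convex set $C_z\supset K(z)$ and a radius $0<r_z\le\frac12\operatorname{dist}(z,\mathcal A)$ with the following property. If $z'=(x',\theta')$ and $\|z'-z\|<r_z$, then $z'\in\mathcal B$, $K(z')\subset C_z$, and
$$\langle\nabla W(z'),(F(x',u),v)\rangle<0\qquad\text{for all }(u,v)\in C_z.$$

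Take a locally finite smooth partition of unity $\{\psi_i\}$ on $\mathcal B\setminus\mathcal A$, with $\psi_i$ supported in the open ball of radius $r_{z_i}/2$ about $z_i$. Choose $v_i\in K(z_i)$ and put $(\kappa,\varpi)=\sum_i\psi_iv_i$.

At a point $z'$, let $i$ have the largest radius among the indices with $\psi_i(z')>0$. All the corresponding centers lie within $r_{z_i}$ of $z_i$. Their values therefore lie in $C_{z_i}$, and so does their convex combination. Hence $\dot W(z')<0$.

If $z'\to z\in\mathcal A$, these centers also tend to $z$. By upper semicontinuity, the feedback tends to the single value $K(z)$. ∎

### F. Proof of Proposition 2

*A stabilizer of order two.* Let $J$ be the planar rotation by $\pi/2$. For $\theta\in\mathbb R^2\setminus\{0\}$, put $v=\theta/\|\theta\|$ and $e=(x_1,x_2)-x_3v$, and take
$$u=-e-x_3^2Jv,\qquad\dot\theta=-\|x\|^6x_3J\theta+(1-\|\theta\|^2)\theta.$$
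The equation for $\|\theta\|$ is decoupled, and $\|\theta\|=1$ is asymptotically stable for it.

For $x\ne0$, let a prime denote $\|x\|^{-6}\,d/dt$, and put $\sigma=\|e\|+|x_3|^3$. As $x\to0$, uniformly in $v$,
$$e'=-e-x_3'v,\qquad x_3'=-x_3^3+O(|x_3|\|e\|)+\|x\|^4=-x_3^3+o(\sigma).$$
Consequently,
$$(\|e\|^2+x_3^4)'=-2\|e\|^2+2x_3^3\langle e,v\rangle-4x_3^6+o(\sigma^2)\le-\|e\|^2-3x_3^6+o(\sigma^2).$$
This is negative for small $x\ne0$, so $\{0\}\times\{\|\theta\|=1\}$ is asymptotically stable.

*No periodic feedback.* We use Horn's theorem [23]. Let $E_0\subset E_1\subset E_2$ be convex subsets of a Euclidean space, with $E_0,E_2$ compact and $E_1$ open. Let $\mathcal P$ be continuous on $E_2$. Suppose that, for some $k\ge1$, $\mathcal P^i(E_1)\subset E_2$ for $1\le i<k$ and $\mathcal P^i(E_1)\subset E_0$ for $k\le i<2k$. Then $\mathcal P$ has a fixed point in $E_0$.

Suppose that a feedback of period $T$ makes $\{0\}\times\mathcal A_\theta$ uniformly asymptotically stable, with $\mathcal A_\theta$ convex. The solutions at multiples of $T$ then satisfy Horn's inclusions, with a margin, for arbitrarily small convex neighborhoods $E_0,E_1,E_2$ of this set.

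The inclusions involve a finite time interval. They therefore persist if we replace the feedback by a close smooth $T$-periodic approximation and add a small constant $\epsilon>0$ to $\dot x_3$. We obtain $T$-periodic solutions of such perturbed systems with $M=\max\|x\|$ arbitrarily small, and with $\|u\|\le C$ for a fixed $C$.

The closed curve $(x_1,x_2)$ has length at most $CTM^6$. Integrating $\dot x_3$ over one period gives
$$\epsilon T+\int_0^T\|x\|^{10}\,dt=-\oint(x_1\,dx_2-x_2\,dx_1)\le C^2T^2M^{12}.$$
Thus $M>0$ and $\epsilon=O(M^{12})$, so $\|\dot x\|=O(M^6)$. For small $M$, it follows that $\|x\|\ge M/2$ throughout the period. Then $T(M/2)^{10}\le C^2T^2M^{12}$, which is false for small $M$.

*No stabilizer of lower order.* Suppose that there is a stabilizer with $r\le1$. The function $W$ of Fact 1 has no critical points outside $\mathcal A$. Each component of $\{W\le1\}$ therefore contains exactly one component of every smaller positive sublevel set. The intersection of these components is connected and asymptotically stable. Since $r\le1$, it has the form $\{0\}\times I$, where $I$ is a point or a compact interval. An autonomous feedback is periodic, so this contradicts the previous part. ∎
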